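# A Short Proof that Sum-of-Variances Minimization Can Be Unfair Ex-Post

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomized allocations of indivisible goods to agents with additive valuations. One candidate rule for "Best-of-Both-Worlds" fairness selects, among the ex-ante proportional distributions, one with the smallest sum of the agents' variances. Babaioff and Grofman showed that this rule can fail for two agents with positive, normalized values for two goods: every optimal distribution may have to leave an agent empty-handed with positive probability. Such an outcome violates envy-freeness up to one good (EF1) and every positive approximation of the maximin share (MMS).

We give a simpler proof, which replaces their numerical comparison by one observation. If one agent is almost indifferent between the goods, then an almost deterministic distribution is ex-ante proportional, while avoiding empty bundles still requires a fair coin. The same argument applies to every continuous objective $f$ of the two variances with $f(1,0)>f(0,0)$. This includes the four other objectives that Babaioff and Grofman rule out by separate calculations.

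## 1 Introduction

When indivisible goods are divided among $n$ agents, it may be impossible to give each agent her proportional share, a $1/n$ fraction of her value for all the goods. A lottery can always provide this share in expectation, but its individual outcomes may be very unfair. The Best-of-Both-Worlds approach therefore asks for a lottery that is fair in expectation (ex-ante) and approximately fair in every outcome (ex-post). Unbalanced lotteries tend to have large variances, so one might hope to obtain ex-post fairness by making the variances small. Babaioff and Grofman [4] formalized this idea, and their main theorem refutes it.

To see why it fails, suppose that Alice and Bob divide an apple and a banana. Both prefer the apple, Alice by a wide margin and Bob only slightly. If each must always get one fruit, then ex-ante proportionality forces a fair coin toss for the apple, and Alice's variance is large. However, the banana alone almost meets Bob's share. We can give it to him outright and cover the shortfall with a tiny chance of winning the apple too. The outcome is now almost certain, so both variances are tiny. Minimizing variances thus favors a lottery in which Alice sometimes gets nothing.

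### 1.1 Sum-of-Variances Minimization and Our Contributions

The example above is essentially a complete proof of the main theorem of [4], stated there as Theorems 1.2 and 5.1.

**Theorem 1.1 (Babaioff and Grofman).** *For some instance with two agents, two goods, and positive, normalized additive valuations, every distribution that minimizes the sum-of-variances subject to ex-ante proportionality leaves an agent empty-handed with positive probability. Hence no such distribution is EF1 ex-post, or $\rho$-MMS ex-post for any $\rho>0$.*

Our proof keeps the outline of [4]: only the fair coin avoids empty bundles, and it is beaten by a skewed lottery that sometimes gives both goods to one agent. The remark that skewing the probabilities lowers the variances is also theirs.

What we simplify is the comparison between the two lotteries. The proof in [4] uses the item values $4,96$ and $38,62$, and the probabilities $25/31$ and $6/31$, which make one proportionality constraint tight. It evaluates both agents' variances under both lotteries. One variance falls and the other rises, and the totals (below $2039$, against $2260$) show that the net change is a decrease. Making one agent almost indifferent removes this trade-off. Both variances of the skewed lottery tend to zero, so neither has to be evaluated and no constraint has to be made tight.

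The same change removes the case-by-case treatment of other objectives. Section 6 of [4] rules out four of them, using four further calculations and a second instance. Our argument covers at once every continuous function $f$ of the two variances with $f(1,0)>f(0,0)$ (Theorem 4.1).

Babaioff and Grofman also ask whether some other natural objective based on variances admits a positive result. As a by-product, we show that for two agents, no continuous function of the variances that is smallest at $(0,0)$ can ensure that all of its minimizers are EF1 ex-post, or that all are $\rho$-MMS ex-post (Corollary 4.2). This statement uses up to three goods.

### 1.2 Additional Related Work

**Best of Both Worlds.** For additive valuations, Aziz, Freeman, Shah and Vaish [1] combine ex-ante envy-freeness with ex-post EF1. They also show that ex-ante proportionality and ex-post EF1 are incompatible with ex-post fractional Pareto optimality. Babaioff, Ezra and Feige [2] combine ex-ante proportionality with ex-post $1/2$-MMS, and Babaioff and Frosh [3] obtain stronger guarantees for two and three agents. Fair lotteries therefore exist, and Theorem 1.1 says that minimizing the sum-of-variances can miss them.

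**Variance Minimization.** Besides the negative results above, [4] proves ex-post fairness guarantees for agents with identical valuations. It also determines the exact minimizer in its two-good instance. Theorem 1.1 does not depend on those results, and we do not revisit them.

### 1.3 Paper Organization

Section 2 gives the definitions and Section 3 proves the main theorem. Section 4 applies the argument to other objectives, and Section 5 concludes.

## 2 Preliminaries

### 2.1 The Model and Basic Notations

Two agents share a finite set $\mathcal M$ of goods. Agent $i\in\{1,2\}$ has an additive valuation $v_i(S)=\sum_{g\in S}v_i(g)$. The valuations are *positive* if every $v_i(g)>0$, and *normalized* if $v_1(\mathcal M)=v_2(\mathcal M)$. An *allocation* $(A_1,A_2)$ splits all of $\mathcal M$ into two disjoint, possibly empty bundles.

### 2.2 Fairness Criteria

The *proportional share* of agent $i$ is $v_i(\mathcal M)/2$. Her *maximin share* [5] is
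$$\mathrm{MMS}_i=\max_{(A_1,A_2)}\min\{v_i(A_1),v_i(A_2)\}.$$
An allocation is *$\rho$-MMS* if $v_i(A_i)\ge\rho\cdot\mathrm{MMS}_i$ for both agents. It is *EF1* [5, 6] if for all agents $i,l$ with $A_l\neq\emptyset$, some $g\in A_l$ satisfies $v_i(A_i)\ge v_i(A_l\setminus\{g\})$.

### 2.3 Distributions and the Sum-of-Variances Objective

A distribution $D$ over allocations is *ex-ante proportional* if $\mathbb E_D[v_i(A_i)]\ge v_i(\mathcal M)/2$ for both agents. It has a property *ex-post* if each allocation in its support has that property. We write
$$V_i(D)=\operatorname{Var}_D[v_i(A_i)],\qquad \Phi(D)=V_1(D)+V_2(D).$$

A *minimizer* of an objective always means a minimizer among the ex-ante proportional distributions. These form a compact set, which contains the distribution that gives everything to a uniformly random agent. Every continuous objective therefore has a minimizer.

## 3 Main Result: Sum-of-Variances Minimization Can Be Unfair

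We prove Theorem 1.1 with the following instance.

**Example 3.1.** Fix $0<\varepsilon<1/18$, and let $\mathcal M=\{a,b\}$ with
$$
\begin{aligned}
v_1(a)&=3, & v_1(b)&=1,\\
v_2(a)&=2+\varepsilon, & v_2(b)&=2-\varepsilon.
\end{aligned}
$$
The valuations are positive and normalized, and both proportional shares equal $2$.

**Proof of Theorem 1.1.** Suppose that an ex-ante proportional distribution $D$ never gives an empty bundle. Each agent then gets exactly one good, and reaches her share only if that good is $a$ with probability at least $1/2$. So $a$ is assigned by a fair coin. Agent 1 gets $3$ or $1$ with equal probability, and $\Phi(D)\ge V_1(D)=1$.

Now let $D_\varepsilon$ always give $b$ to agent 2, and give $a$ to agent 2 with probability $\varepsilon$ and to agent 1 otherwise. This is ex-ante proportional, since $3(1-\varepsilon)\ge2$ and $(2-\varepsilon)+\varepsilon(2+\varepsilon)\ge2$. Each agent's value departs from a constant only with probability $\varepsilon$, and then by at most $3$. As $\operatorname{Var}[X]\le\mathbb E[(X-c)^2]$ for any constant $c$, each variance is at most $9\varepsilon$. Thus $\Phi(D_\varepsilon)\le18\varepsilon<1$.

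Every minimizer of $\Phi$ therefore gives some agent an empty bundle with positive probability. That agent values both goods positively, so her MMS is positive and her envy survives the removal of either good. Such an allocation is neither EF1 nor $\rho$-MMS for any $\rho>0$. $\qquad\blacksquare$

The ratio between the bounds $1$ and $18\varepsilon$ can be made arbitrarily large. For any $K\ge1$, taking $\varepsilon<1/(18K)$ extends the conclusion to every ex-ante proportional distribution whose sum-of-variances is within a factor $K$ of the minimum.

The theorem also holds for the variant in [4] that uses the ratios $v_i(A_i)/v_i(\mathcal M)$ in place of the values. In Example 3.1 that objective is $\Phi/16$, which has the same minimizers.

## 4 Beyond Sum-of-Variances Minimization

We next allow other ways of aggregating the variances. For a function $f:\mathbb R_{\ge0}^2\to\mathbb R$, let $\Psi_f(D)=f(V_1(D),V_2(D))$.

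**Theorem 4.1 (Failure for Other Objectives).** *Let $f$ be continuous with $f(1,0)>f(0,0)$. For all sufficiently small $\varepsilon>0$, every minimizer of $\Psi_f$ in Example 3.1 gives some agent an empty bundle with positive probability. Hence it is neither EF1 ex-post nor $\rho$-MMS ex-post for any $\rho>0$.*

**Proof.** As shown in Section 3, the only ex-ante proportional distribution without empty bundles is the fair coin. Its objective value is $f(1,\varepsilon^2)$, which tends to $f(1,0)$ as $\varepsilon\to0$. Both variances of $D_\varepsilon$ tend to zero, so $\Psi_f(D_\varepsilon)$ tends to the smaller number $f(0,0)$. For small $\varepsilon$, the fair coin is therefore not a minimizer. $\qquad\blacksquare$

For two agents, the four objectives of [4, Section 6] take the following forms. Each is continuous and vanishes at $(0,0)$, so Theorem 4.1 applies to all of them, and one small $\varepsilon$ serves for all four.

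| Objective | $f(x,y)$ | $f(1,0)$ |
|---|---|---|
| Largest variance | $\max\{x,y\}$ | $1$ |
| Variance of the variances | $(x-y)^2/4$ | $1/4$ |
| Standard deviation of the standard deviations | $\lvert\sqrt x-\sqrt y\rvert/2$ | $1/2$ |
| Sum of the standard deviations | $\sqrt x+\sqrt y$ | $1$ |

Theorem 4.1 does not cover objectives such as the product of the variances, for which $f(1,0)=f(0,0)$. With a third good we can include them, at the price of a weaker conclusion: *some* minimizer is unfair.

**Corollary 4.2 (Objectives that Are Smallest at Zero Variance).** *Let $f$ be continuous and attain its minimum at $(0,0)$, and let $\rho\in(0,1]$. There is an instance with two agents, at most three goods, and positive, normalized additive valuations in which some minimizer of $\Psi_f$ is neither EF1 ex-post nor $\rho$-MMS ex-post.*

**Proof.** If $f(1,0)>f(0,0)$, apply Theorem 4.1. Otherwise $f$ also attains its minimum at $(1,0)$. Put $\delta=\rho/2$ and take goods $a,a',b$ with
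$$
\begin{aligned}
v_1(a)=v_1(a')&=1+\delta, & v_1(b)&=2\delta,\\
v_2(a)=v_2(a')&=\tfrac12+\delta, & v_2(b)&=1+2\delta.
\end{aligned}
$$
Both proportional shares equal $1+2\delta$. Assign the bundles $\{a,a'\}$ and $\{b\}$ by a fair coin. Agent 1 gets her share plus or minus $1$ with equal probability, and agent 2 always gets exactly her share. This distribution is ex-ante proportional with variances $(1,0)$, so it is a minimizer.

When agent 1 receives $\{b\}$, her value is $\rho$. She values the other bundle at $1+\delta>\rho$ after either good is removed, so EF1 fails. The partition $(\{a\},\{a',b\})$ shows that $\mathrm{MMS}_1\ge1+\delta>1$, so $\rho$-MMS fails as well. $\qquad\blacksquare$

The word "some" cannot be replaced by "every" in Corollary 4.2. If $f$ is constant, then all ex-ante proportional distributions are minimizers, and one of them is EF1 ex-post [1].

## 5 Conclusion

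The theorem of Babaioff and Grofman comes from a discontinuity. When two agents prefer the same one of two goods, however slightly, a fair coin is the only ex-ante proportional way to give each of them a good. If empty bundles are allowed, a slight preference can be compensated with a slight amount of randomness. This explains the failure of the sum-of-variances and of the four other objectives in Section 6 of [4]. Corollary 4.2 leaves open whether an objective such as the product of the variances can guarantee ex-post fairness when it is combined with a suitable tie-breaking rule.

## References

[1] Haris Aziz, Rupert Freeman, Nisarg Shah, and Rohit Vaish. Best of Both Worlds: Ex Ante and Ex Post Fairness in Resource Allocation. *Operations Research*, 72(4):1674–1688, 2024.

[2] Moshe Babaioff, Tomer Ezra, and Uriel Feige. On Best-of-Both-Worlds Fair-Share Allocations. In *Web and Internet Economics (WINE)*, pages 237–255, 2022.

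[3] Moshe Babaioff and Gefen Frosh. Near-Optimal Best-of-Both-Worlds Fairness for Few Agents. arXiv:2602.14668, 2026.

[4] Moshe Babaioff and Yuval Grofman. On Best-of-Both-Worlds Fairness via Sum-of-Variances Minimization. arXiv:2601.16579, 2026.

[5] Eric Budish. The Combinatorial Assignment Problem: Approximate Competitive Equilibrium from Equal Incomes. *Journal of Political Economy*, 119(6):1061–1103, 2011.

[6] Richard J. Lipton, Evangelos Markakis, Elchanan Mossel, and Amin Saberi. On Approximately Fair Allocations of Indivisible Goods. In *Proceedings of the 5th ACM Conference on Electronic Commerce (EC)*, pages 125–131, 2004.
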